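\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\din}{in}
\DeclareMathOperator{\dout}{out}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Far Can a Network Diffusion Move from Its Seeds?\\ Sharp Structural and Hardness Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deterministic Linear Threshold Model with deactivations, an agent may adopt and abandon a technology many times. We show that on undirected networks the seeds alone limit how often this happens. In any order of best responses, the total number of deactivations is at most the sum of the thresholds of the seeds, however large the network or the cascade. We use this principle to answer exactly a question of Askalidis, Berry and Subramanian: how far can $k$ seeds be from a snapshot they produce, if all thresholds are positive and at most $t$, where $t\ge2$? Under sequential dynamics the maximum distance is $\lfloor\sqrt{4(k-1)(t-1)+1}\rfloor$ for $k\le t$. For $k\ge t$ it is given by an explicit recurrence and has order $t\log(2k/t)$. Under simultaneous dynamics it is larger by exactly one. We also show that \textsc{Sequential Snapshot}, which is {\sf NP}-hard for a single seed, is solvable in polynomial time for all fixed $k$ and $t$. For $k\ge2$ and $t\ge5$, the best possible exponent is $kt^2\pm O(kt)$ under the Strong Exponential Time Hypothesis. Finally, we settle the other open problem of the same authors by giving polynomial time algorithms for simultaneous dynamics on cliques.
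\end{abstract}

\section{Introduction}\label{intro}

A standard way to describe the spread of a technology is to let the agents of a network best respond to their neighbors. Each agent has a threshold, and wants to be active exactly when at least that many of her neighbors are active. If the initial adopters, or \emph{seeds}, are forced to stay active, then the active set only grows. If they too may best respond, then a seed that gives up can cause others to give up, and these may later return. It is then not clear that an observed state says anything about where the diffusion began.

Askalidis, Berry and Subramanian \cite{ABS} formalized this inverse question as the \textsc{Snapshot} problem: can at most $k$ seeds lead to a given active set $S$? For sequential best responses and one seed, they proved that the seed can be found in $S$ or next to it. They showed that this fails for two seeds and for simultaneous best responses, and that the sequential problem is {\sf NP}-hard even for $k=1$. They left two questions open. Is the distance from the seeds to the snapshot bounded in terms of $k$ and the maximum threshold $t$, or can it grow with the diameter? And what is the complexity of the problem on cliques under monotone simultaneous dynamics?

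We start by proving a general law for these dynamics (Theorem \ref{thm:main}). \emph{On every undirected graph and in every order of play, the total number of deactivations is at most the sum of the thresholds of the seeds.} The bound is attained, and it involves neither the degrees nor the number of activations. It follows that forbidding deactivations in sequential dynamics multiplies the number of seeds needed by at most $t-1$, for $t\ge2$. It also follows that the dynamics on $n$ nodes settle within $O(n+kt)$ steps. On any locally finite graph with positive thresholds, a simultaneous diffusion from finitely many seeds eventually has period at most two at every node.

We then solve the distance problem exactly, for positive thresholds and all $k\ge1$ and $t\ge2$ (Theorem \ref{thm:dist}). Under sequential dynamics the largest possible distance is an explicit number $R(k,t)$ with
\[
R(k,t)=\Big\lfloor\sqrt{4(k-1)(t-1)+1}\Big\rfloor\quad(k\le t),\qquad
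R(k,t)=2t+\frac{\log (k/t)}{\log\frac{t}{t-1}}-O(1)\quad(k\ge t).
\]
Under simultaneous dynamics it is $R(k,t)+1$. These are distances to the nearest seed. For the farthest seed of an inclusion-minimal sequential explanation, the worst case is $\Theta(k\sqrt t)$ when $k\ge2$ and $t\ge3$ (Theorem \ref{thm:far}).

On the algorithmic side, we solve \textsc{Sequential Snapshot} in time $O(n^{kt^2+k+2})$ for fixed $k$ and $t$. For $k\ge2$ and $t\ge5$ we show that an exponent of $kt^2-O(kt)$ is necessary under the Strong Exponential Time Hypothesis (SETH). Finally, we show that both simultaneous versions of the problem are polynomial on cliques.

One line of related work concerns the convergence of threshold networks. Goles and Olivos \cite{GO} proved that simultaneous dynamics on a finite graph reach period at most two. The energy method \cite{GFP} bounds the time needed by $O(n+|E|)$; see \cite{ADO,Spencer} for models like ours, and \cite{FKW} for nearly quadratic lower bounds. On infinite graphs, the period two property and bounds on the number of changes of a node are known under growth conditions \cite{Moran,GH,TT,BT} or for invariant random initial states on unimodular graphs \cite{BCOTT}. They fail in general \cite{BCOTT}. Our counting argument descends from the energy method. The new point is that the energy released by permanent activations, which is unbounded, can never pay for a deactivation. Alon \cite{Alon} and Neary \cite{Neary} show that suitably chosen orders of play reach an equilibrium with few moves per agent, whereas our bound holds for every order.

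A second line concerns seeding and source detection. Choosing seeds is hard already in the monotone model \cite{KKT,Chen}. Morris \cite{Morris} showed that, for a common fractional threshold, deactivations do not affect whether \emph{some} finite set can take over an infinite network. That result does not describe the run from a given seed set. Source detection has been studied mostly for stochastic epidemics \cite{SZ,Lappas}. For our questions the closest results we know of are those of \cite{ABS}, whose upper bound on the distance covers only one seed under sequential dynamics.

\section{Model}\label{model}

Let $G=(V,E)$ be a simple undirected graph in which each node $v$ has an integer threshold $t_v\ge0$. Unless we say otherwise, $G$ is finite with $n$ nodes. Throughout, $t\ge2$ is an integer upper bound on the thresholds and
\[\tau=t-1.\]
A \emph{run} is a sequence $X_0,X_1,\ldots$ of sets of active nodes, where $X_0=S_0$ is the \emph{seed set}.

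In a \emph{sequential} run each step changes one node $v$. Either $v$ is inactive, has at least $t_v$ active neighbors and activates, or $v$ is active, has fewer than $t_v$ active neighbors and deactivates. We omit best responses that change nothing. In a \emph{simultaneous} run, $X_{s+1}=\{v:|N(v)\cap X_s|\ge t_v\}$. In the \emph{monotone} version of either dynamics the seeds stay active forever, and so no node deactivates.

The seed set \emph{produces} the snapshot $S$ if $X_T=S$ for some run and some $T\ge0$. The set $S$ need not be stable. For each of the four dynamics, the \textsc{Snapshot} problem asks whether $S$ is produced by some set of at most $k$ seeds. We write $\dist(A,B)$ for the length of a shortest path from a node of $A$ to a node of $B$.

\begin{example}\label{ex:star}
Take $k$ disjoint stars, each with a center of threshold $t$ and $t-1$ leaves of threshold $1$, and seed the centers. All the leaves can activate, and then all the centers can deactivate. So $k$ seeds produce the set of all $k(t-1)$ leaves. Under monotone dynamics this snapshot needs $k(t-1)$ seeds. If we continue by deactivating the leaves, the run has $kt$ deactivations in total.
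\end{example}

\section{Structural Results}\label{structural}

We first bound the number of deactivations. We then use the structure behind that bound to locate the seeds.

\subsection{The Number of Deactivations}

Fix a sequential run $X_0,\ldots,X_T$. A \emph{spell} $I$ of a node $v$ is a maximal interval of time during which $v$ is active. Let $a(I)$ be the time at which it starts. Let $b(I)$ be the time of the deactivation that ends it, or $\infty$ if there is none. Positive finite endpoints of spells are all distinct. A spell is \emph{initial} if $a(I)=0$. It is \emph{transient} if $b(I)<\infty$, and \emph{final} otherwise.

The \emph{spell digraph} has the spells as its vertices. It has an arc $I\to J$ when the nodes of $I$ and $J$ are adjacent and
\[a(I)<a(J)<b(I)<b(J).\]
It is acyclic, since starting times increase along arcs. We write $\din$ and $\dout$ for in-degree and out-degree.

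\begin{lemma}\label{lem:spell}
The spell digraph has the following properties.
\begin{enumerate}
\item[(i)] Initial spells have in-degree $0$, and final spells have out-degree $0$.
\item[(ii)] A transient spell $J$ of a node $v$ has $\dout(J)\le t_v-1$.
\item[(iii)] A transient spell $J$ that is not initial has $\din(J)\ge\dout(J)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate. For (ii), the arcs leaving $J$ lead to spells of distinct neighbors of $v$, all of which are active when $v$ deactivates at time $b(J)$.

For (iii), let $v$ be the node of $J$. Let $c$ be the number of spells $I$ of neighbors of $v$ with $a(I)<a(J)$ and $b(I)>b(J)$. A neighbor's spell that is in progress at time $a(J)$ ends either before or after $b(J)$. So $v$ has exactly $\din(J)+c$ active neighbors when it activates. A neighbor's spell that is in progress at time $b(J)$ started either after or before $a(J)$. So $v$ has exactly $\dout(J)+c$ active neighbors when it deactivates. Hence $\din(J)+c\ge t_v>\dout(J)+c$.
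\end{proof}

\begin{theorem}\label{thm:main}
Every sequential run from a finite seed set $S_0$, on a finite or locally finite graph, has at most $\sum_{v\in S_0}t_v$ deactivations.
\end{theorem}
\begin{proof}
It suffices to treat runs of finite length, which have finitely many spells. Let $D$ be the number of deactivations, which is the number of transient spells. Let $M$ be the number of arcs that enter final spells, and let $S_0'$ be the set of seeds whose initial spell is transient.

The sum of $\din-\dout$ over all spells is zero. By Lemma \ref{lem:spell}, the final spells contribute $M$. The initial transient spells contribute at least $-\sum_{v\in S_0'}(t_v-1)$, and the other transient spells contribute at least $D-|S_0'|$. Therefore
\begin{equation}\label{eq:budget}
(D-|S_0'|)+M\le\sum_{v\in S_0'}(t_v-1),
\end{equation}
and in particular $D\le\sum_{v\in S_0'}t_v$.
\end{proof}

Example \ref{ex:star} shows that the bound is attained. The graph must be undirected: on a directed path with thresholds $1$, a single active node can travel the whole length of the path.

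The Clearing Lemma of \cite{ABS} says that with one seed, no node outside $S$ other than the seed is needed. That statement fails for two seeds. Theorem \ref{thm:main} gives a substitute for every $k$: at most $kt$ nodes outside $S$ are ever active.

\subsection{Monotone and Simultaneous Dynamics}

Every snapshot that is feasible under monotone sequential dynamics is feasible under sequential dynamics with the same budget \cite[Lemma 3]{ABS}. The converse holds up to a factor of $t-1$, which is optimal by Example \ref{ex:star}.

\begin{corollary}\label{cor:mono}
If at most $k$ seeds produce $S$ under sequential dynamics, then at most $k(t-1)$ seeds produce $S$ under monotone sequential dynamics. In particular, the two problems coincide for $t=2$.
\end{corollary}
\begin{proof}
Let $Z$ consist of the nodes of $S$ whose final spell is initial or has an incoming arc. By \eqref{eq:budget}, $|Z|\le k-|S_0'|+\tau|S_0'|\le k\tau$. When a node of $S\setminus Z$ starts its final spell, all its active neighbors are in their final spells, since a transient spell would give an arc. So we can seed $Z$ and activate the nodes of $S\setminus Z$ in the order in which their final spells start.
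\end{proof}

To treat simultaneous runs we use a standard device, called bipartite expansion in \cite{ADO}. The \emph{double cover} of $G$ has node set $V\times\{0,1\}$, with $(u,0)$ adjacent to $(v,1)$ whenever $uv\in E$. Both copies of $v$ have threshold $t_v$. Given a simultaneous run, put $X_{-1}=\emptyset$ and
\[Y_s=\big(X_s\times\{s\bmod 2\}\big)\cup\big(X_{s-1}\times\{(s-1)\bmod 2\}\big).\]
Each side of the double cover is an independent set. So $Y_{s+1}$ arises from $Y_s$ by letting the nodes on side $(s+1)\bmod2$ best respond one at a time. Thus $Y_0,Y_1,\ldots$ lie on one sequential run with seed set $S_0\times\{0\}$.

\begin{corollary}\label{cor:sim}
Let $S_0$ be finite and let $\theta=\sum_{v\in S_0}t_v$. Suppose that $G$ is finite, or that $G$ is locally finite and all thresholds are positive.
\begin{enumerate}
\item[(i)] The simultaneous run from $S_0$ satisfies $\sum_{s\ge0}|X_s\setminus X_{s+2}|\le\theta$. Hence $X_s\subseteq X_{s+2}$ for all large $s$, and the state of each node eventually has period at most two.
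\item[(ii)] If $G$ has $n$ nodes, every sequential run from $S_0$ has at most $n+2\theta$ steps, and the simultaneous run satisfies $X_{s+2}=X_s$ for all $s\ge2n+2\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The assumptions make every $X_s$ finite. The sum in (i) counts the deactivations in the double cover, so Theorem \ref{thm:main} applies. For (ii), a sequential run with $D$ deactivations has at most $n+D$ activations. In particular, the run on the double cover has at most $2n+2\theta$ steps. Each $s$ with $X_{s+2}\ne X_s$ accounts for at least one of them, and once $X_{s+2}=X_s$ holds it holds forever.
\end{proof}

\subsection{Exact Distance from the Seeds to the Snapshot}

We now assume that thresholds are positive, since a node of threshold $0$ can activate anywhere without help. Define $q_0=0$ and, for $j\ge1$,
\[
p_j=\begin{cases}\lceil j/2\rceil&\text{if }j\le2\tau,\\ \lceil q_{j-1}/\tau\rceil&\text{if }j>2\tau,\end{cases}
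\qquad q_j=q_{j-1}+p_j.
\]
Then $q_j=\lfloor(j+1)^2/4\rfloor$ for $j\le2\tau$, and in particular $q_{2\tau}=\tau t$. Also $q_j=p_jp_{j+1}$ for $1\le j<2\tau$, and $p_j\ge\tau$ for $j\ge2\tau$. It follows that
\begin{equation}\label{eq:pq}
q_j\le p_{j+1}\min(p_j,\tau)\qquad\text{for all }j\ge1.
\end{equation}
Let
\[R(k,t)=\max\{d\ge1:\ q_{d-1}\le(k-1)\tau\ \text{ and }\ q_d\le k\tau\}.\]

\begin{theorem}\label{thm:dist}
Let $k\ge1$ and $t\ge2$. Consider all graphs with thresholds in $\{1,\ldots,t\}$, all seed sets $S_0$ of size at most $k$, and all nonempty snapshots $S$ produced by $S_0$. The maximum of $\dist(S_0,S)$ is $R(k,t)$ under sequential dynamics and $R(k,t)+1$ under simultaneous dynamics. Moreover:
\begin{enumerate}
\item[(i)] if $k\le t$, then $R(k,t)=\lfloor\sqrt{4(k-1)(t-1)+1}\rfloor$;
\item[(ii)] if $k\ge t$, then $2\tau+\lambda-1\le R(k,t)\le2\tau+\lambda$, where $\lambda=\lfloor\log_{t/\tau}(k/t)\rfloor$.
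\end{enumerate}
\end{theorem}

For $k=1$ we recover the bound $1$ of \cite[Lemma 4]{ABS}. We also see that the distance $2$ in the simultaneous example \cite[Example 7]{ABS} cannot be increased without more seeds. For $t=2$ we get $R(k,2)=1+\lfloor\log_2k\rfloor$. The theorem will follow from the next three lemmas.

\begin{lemma}\label{lem:seq}
Let $x_1,\ldots,x_r$ be positive integers, and let $\sigma_j=x_1+\cdots+x_j$.
\begin{enumerate}
\item[(i)] If $\sigma_j\le x_jx_{j+1}$ for $1\le j<r$, then $\sigma_j\ge\lfloor(j+1)^2/4\rfloor$ for $0\le j\le r$.
\item[(ii)] If $\sigma_j\le x_{j+1}\min(x_j,\tau)$ for $1\le j<r$, then $\sigma_j\ge q_j$ for $0\le j\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds for $j=0,1$. Suppose it holds up to $j$, where $1\le j<r$. Then $x_jx_{j+1}\ge\lfloor(j+1)^2/4\rfloor>j^2/4$, so $x_j+x_{j+1}\ge j+1$. Hence
\[\sigma_{j+1}=\sigma_{j-1}+x_j+x_{j+1}\ge\lfloor j^2/4\rfloor+j+1=\lfloor(j+2)^2/4\rfloor.\]
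This also proves (ii) for $j\le2\tau$. For $j\ge2\tau$, induction gives $\sigma_{j+1}\ge\sigma_j+\lceil\sigma_j/\tau\rceil\ge q_{j+1}$.
\end{proof}

\begin{lemma}\label{lem:upper}
In the setting of Theorem \ref{thm:dist}, $\dist(S_0,S)\le R(k,t)$ under sequential dynamics and $\dist(S_0,S)\le R(k,t)+1$ under simultaneous dynamics.
\end{lemma}
\begin{proof}
Take a sequential run that ends in $S$. We may assume $S\cap S_0=\emptyset$, so all initial spells are transient. Let $J$ be the final spell that starts first. Some neighbor of its node is active when $J$ starts, and that neighbor's spell must be transient. So $\din(J)\ge1$.

Let $H$ be the subdigraph induced by $J$ and the transient spells. The deleted spells have no outgoing arcs, so every non-initial spell of $H$ satisfies $\din\ge\dout+1$ in $H$. As $H$ is acyclic, each of its spells can be reached from an initial one.

Let $L_0,\ldots,L_r$ be the nonempty layers of $H$ by undirected distance from the set of initial spells. Put $n_i=|L_i|$ and $m_i=n_{i+1}+\cdots+n_r$. Then $n_0\le k$. Also $r\ge\dist(S_0,S)$, because arcs join spells of adjacent nodes. Summing $\din-\dout$ over $L_{i+1}\cup\cdots\cup L_r$ shows that at least $m_i$ arcs go from $L_i$ to $L_{i+1}$. There are no parallel arcs, and out-degrees are at most $\tau$, so
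\begin{equation}\label{eq:layer}
m_i\le n_i\min(n_{i+1},\tau)\qquad(0\le i<r).
\end{equation}
Lemma \ref{lem:seq}(ii), applied to $n_r,\ldots,n_1$, gives $m_0\ge q_r$ and $m_1\ge q_{r-1}$. The case $i=0$ of \eqref{eq:layer} gives $m_0\le k\tau$ and
\[m_1=m_0-n_1\le(k-1)\min(n_1,\tau)\le(k-1)\tau.\]
Hence $r\le R(k,t)$.

Now let $S=X_T$ in a simultaneous run. Apply the sequential bound to the nonempty set $Y_{T+1}$ in the double cover. Projecting to $G$, we find a node of $X_T\cup X_{T+1}$ within distance $R(k,t)$ of $S_0$. Every node of $X_{T+1}$ has a neighbor in $X_T$, and the second bound follows.
\end{proof}

The inequalities \eqref{eq:layer} turn out to be the only obstruction.

\begin{lemma}\label{lem:lower}
Both bounds of Lemma \ref{lem:upper} are attained.
\end{lemma}
\begin{proof}
Let $d=R(k,t)$. Take disjoint independent sets $L_0,\ldots,L_d$ of sizes
\[n_0=k,\qquad n_1=\max(p_d,\tau),\qquad n_i=p_{d+1-i}\quad(2\le i\le d),\]
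and put $m_i=n_{i+1}+\cdots+n_d$. Then $m_0=\max(q_d,q_{d-1}+\tau)\le k\tau$, and $m_i=q_{d-i}$ for $i\ge1$. Together with \eqref{eq:pq}, this shows that \eqref{eq:layer} holds for $0\le i<d$.

Join $L_i$ to $L_{i+1}$ by a simple bipartite graph with $m_i$ edges in which the degrees on each side differ by at most one. Such a graph exists because $m_i\le n_in_{i+1}$. Indeed, take any such set of $m_i$ edges with the least sum of squared degrees. If two degrees on one side differed by two or more, moving an edge from one node to the other would lower the sum.

Think of the edges as directed from $L_i$ to $L_{i+1}$. For $i\ge1$, the in-degrees in $L_i$ sum to $m_i+n_i$ and the out-degrees sum to $m_i$, and both sequences are as equal as possible. So we can glue the bipartite graphs together in such a way that $\din(v)=\dout(v)+1$ for every $v\notin L_0$. Give every node the threshold $t_v=\dout(v)+1$. This is at most $t$, because $m_i\le\tau n_i$. Call the resulting network $G_{k,t}$.

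Suppose that exactly $L_i$ is active, where $i<d$. Each $v\in L_{i+1}$ has $t_v$ active neighbors and can activate. After that, each $v\in L_i$ has $t_v-1$ active neighbors and can deactivate. So $L_0$ produces $L_d$ under sequential dynamics, at distance $d$.

For simultaneous dynamics, attach a new leaf $z$ of threshold $1$ to a node of $L_d$. The same counts give $X_i=L_i$ for $i\le d$ and $X_{d+1}=\{z\}$, which is at distance $d+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Only (i) and (ii) remain. Consider the two conditions in the definition of $R$. The first implies the second when $d\le2\tau$, since then $p_d\le\tau$. The second implies the first when $d\ge2\tau$, since then $p_d\ge\tau$.

If $k\le t$, then $q_{2\tau+1}>k\tau$, so $R\le2\tau$. For $d\le2\tau$ the first condition reads $\lfloor d^2/4\rfloor\le(k-1)\tau$, that is, $d^2\le4(k-1)\tau+1$. Every integer solution of this inequality is at most $2\tau$, and (i) follows.

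If $k\ge t$, then $R=2\tau+j$ for the largest $j\ge0$ with $q_{2\tau+j}\le k\tau$. Put $\rho=t/\tau$. For $i\ge2\tau$ we have $q_{i+1}\ge\rho q_i$ and $q_{i+1}+\tau\le\rho(q_i+\tau)$. Hence
\[\tau t\rho^j\le q_{2\tau+j}\le(\tau t+\tau)\rho^j\le\tau t\rho^{j+1},\]
and (ii) follows.
\end{proof}

The snapshots in Lemma \ref{lem:lower} may also have other explanations close by. When $t$ is large compared with $k\ge2$, a small change makes \emph{every} explanation almost as distant.

\begin{example}
Let $2\le k\le t$, and suppose that $e=R(k,t)-2k\ge2$. Keep only the layers $L_0,\ldots,L_e$ of $G_{k,t}$. Join $L_0$ completely to $L_1$, which has $\tau$ nodes, and change the thresholds to $t$ on $L_0$ and $k$ on $L_1$. Out-degrees in $L_1$ are at most $k-1$, so $L_0$ still produces $S=L_e$ under sequential dynamics.

Now $|S|=p_{2k+1}=k+1$, so every run that reaches $S$ from at most $k$ seeds contains an activation. Nodes of $L_0$ can never activate. For $2\le i\le e$, the nodes of $L_i$ have threshold $q_j/p_j=p_{j+1}>k$, where $j=R(k,t)+1-i$. So the first activation is in $L_1$, and it needs $k$ seeds as neighbors. All the seeds therefore lie in $L_0\cup L_2$, at distance at least $R(k,t)-2k-2$ from $S$.
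\end{example}

\subsection{The Farthest Seed}

A seed that plays no part in the diffusion can be anywhere. We show that all necessary seeds are close to the snapshot, although they obey a different law from the nearest one.

\begin{theorem}\label{thm:far}
Let all thresholds be in $\{1,\ldots,t\}$. Suppose that $S_0$ has at most $k$ nodes and produces $S\ne\emptyset$ under sequential dynamics, and that no proper subset of $S_0$ does. Then every seed is within distance $5k\sqrt{t-1}$ of $S$. For all $k\ge2$ and $t\ge3$, there is such an instance with a seed at distance at least $\lfloor k/2\rfloor\sqrt{t-1}$ from $S$.
\end{theorem}
\begin{proof}
Fix a run that ends in $S$, and a seed $u$. Let $G^*$ be the subgraph induced by the nodes that are ever active. The component of $u$ in $G^*$ meets $S$, since otherwise we could drop its seeds and its moves. Let $d$ be the distance from $u$ to $S$ in $G^*$, and assume $d\ge1$.

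Let $L_i$ be the set of spells of nodes at distance $i$ from $u$ in $G^*$, and let $n_i=|L_i|$. For $i<d$ the set $L_i$ is nonempty and all its spells are transient. Let $\phi_i$ be the number of arcs from $L_i$ to $L_{i+1}$ minus the number in the opposite direction, so that $|\phi_i|\le n_in_{i+1}$.

Call $i\in\{0,\ldots,d-1\}$ \emph{free} if $L_i$ has no initial spell. At most $k$ indices are not free, and $0$ is one of them. So the free indices form at most $k$ intervals. For free $i$, Lemma \ref{lem:spell} gives $\phi_{i-1}-\phi_i\ge n_i>0$. Each interval therefore splits into a first block on which $\phi_i\ge0$, a last block on which $\phi_{i-1}\le0$, and at most one index between them. For a block $[\alpha,\beta]$ and $\alpha\le i<\beta$, we have in the two cases
\[
n_{i+1}+\cdots+n_\beta\le\phi_i\le n_in_{i+1}
\qquad\text{and}\qquad
n_\alpha+\cdots+n_i\le-\phi_i\le n_in_{i+1},
\]
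respectively. By Lemma \ref{lem:seq}(i), a block of $\ell$ indices contains at least $\ell^2/4$ spells. These spells are transient and not initial, so by \eqref{eq:budget} all blocks together contain at most $k\tau$ spells. There are at most $2k$ blocks, and the Cauchy--Schwarz inequality gives
\[d\le2k+\sqrt{2k\cdot4k\tau}\le5k\sqrt\tau.\]

For the lower bound, take $\lfloor k/2\rfloor$ copies of $G_{2,t}$, directed as in Lemma \ref{lem:lower}. Each has depth $\delta=\lfloor\sqrt{4\tau+1}\rfloor$, which is at least $\sqrt\tau+1$ for $\tau\ge2$. Its last layer is a single node. In each copy fix a directed path from $L_0$ to the last node. Identify the last node of each copy with the node of $L_1$ on the path of the next copy, and raise the threshold of this node to its new in-degree, which is at most $3$. Call the nodes in the copies of $L_0$ \emph{sources}. Every node has $t_v>\dout(v)$, and every node other than a source has $t_v=\din(v)$.

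Let $z$ be the last node of the last copy. The sources produce $\{z\}$: activate all other nodes in topological order, and then deactivate all nodes but $z$ in topological order. Let $S_0$ be a minimal set of sources that produces $\{z\}$.

We claim that in a run from $S_0$, no node first activates before all its in-neighbors have been active. Otherwise, take a counterexample $v$ that is last in topological order. Since $t_v=\din(v)$, some out-neighbor of $v$ is active when $v$ first activates. That out-neighbor is a later counterexample, which proves the claim.

A source outside $S_0$ is never active, since its threshold exceeds its degree. So $S_0$ contains the first node of the path in the first copy. Its distance from $z$ is $\lfloor k/2\rfloor(\delta-1)+1$.
\end{proof}

\subsection{Weighted Networks and Other Games}

Theorem \ref{thm:main} has a counterpart for any game with two actions in which improving moves lower a submodular potential $f$. Recall that $f$ is submodular if $f(X\cup\{v\})-f(X)\le f(P\cup\{v\})-f(P)$ whenever $P\subseteq X$ and $v\notin X$.

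\begin{theorem}\label{thm:sub}
Let $f$ be a submodular function on the subsets of a finite set. Let $X_0,\ldots,X_T$ be a sequence in which each step adds or removes one element, and suppose that no step increases $f$. Then the total decrease of $f$ over the removal steps is at most $f(X_0)-\min_{P\subseteq X_0}f(P)$.
\end{theorem}
\begin{proof}
Put $P_s=X_s\cap\cdots\cap X_T$ and $\Phi_s=f(X_s)-f(P_s)$. If the step from $X_s$ to $X_{s+1}$ adds an element $v$ that is never removed afterwards, then $P_{s+1}=P_s\cup\{v\}$, and submodularity gives $\Phi_{s+1}\le\Phi_s$. In every other step $P_{s+1}=P_s$, so $\Phi$ falls by the same amount as $f$. The total decrease over the removal steps is thus at most $\Phi_0-\Phi_T=f(X_0)-f(P_0)$.
\end{proof}

For example, give the edges positive integer weights, and let each agent compare her threshold with the total weight of her edges to active neighbors. Let $f(X)$ be $\sum_{v\in X}t_v$ minus the weight of the edges inside $X$. No activation raises $f$, and every deactivation lowers it by at least one. So the bound $\sum_{v\in S_0}t_v$ on deactivations holds for these weighted networks too.

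\section{Algorithms and Hardness}\label{hardness}

For fixed $k$, three of the four \textsc{Snapshot} problems are solved by trying all seed sets. \textsc{Sequential Snapshot} is different, because the order of play must be found as well. It is {\sf NP}-hard for $k=1$ and unbounded $t$ \cite[Theorem 4]{ABS}. By Corollary \ref{cor:mono} and \cite[Theorem 1]{ABS}, it is also {\sf NP}-hard for $t=2$ and unbounded $k$. Bounding both parameters makes it polynomial.

\begin{theorem}\label{thm:alg}
For fixed $k$ and $t$, \textsc{Sequential Snapshot} can be solved in time $O(n^{kt^2+k+2})$.
\end{theorem}
\begin{proof}
We enumerate a seed set $S_0$ of size at most $k$ and a list $(v_1,A_1),\ldots,(v_D,A_D)$, where $D\le kt$, $A_i\subseteq N(v_i)$ and $|A_i|<t_{v_i}$. There are at most $(n+1)^{k+kt^2}$ choices. For each choice define
\[U_{D+1}=S,\qquad U_i=(U_{i+1}\cup\{v_i\})\setminus(N(v_i)\setminus A_i),\]
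and perform the following test, which takes time $O(n^2)$. Reject unless $S_0\subseteq U_1$. Starting from $S_0$, go through phases $i=1,\ldots,D+1$. In phase $i$, activate nodes of $U_i$ by best response for as long as possible. Then, if $i\le D$, deactivate $v_i$, or reject if $v_i$ is not active. Accept if the final active set is $S$.

Since $U_i\setminus\{v_i\}\subseteq U_{i+1}$, the active set stays inside $U_i$ during phase $i$. So $v_i$ has at most $|A_i|$ active neighbors, and its deactivation is a best response. An accepting test therefore exhibits a run that produces $S$.

Conversely, take a run that produces $S$ from at most $k$ seeds. By Theorem \ref{thm:main} it has $D\le kt$ deactivations. Let $v_i$ be the node of the $i$-th deactivation, let $W_i$ be the active set just before it, and let $A_i=N(v_i)\cap W_i$. Put $W_{D+1}=S$. Since $W_i\subseteq W_{i+1}\cup\{v_i\}$, backward induction gives $W_i\subseteq U_i$. In particular $S_0\subseteq U_1$.

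Suppose the test starts phase $i$ with a superset of the run's active set after $i-1$ deactivations, as it does for $i=1$. The activations that lead the run to $W_i$ are in $U_i$, and they remain possible when more nodes are active. So the test reaches a superset of $W_i$, and after $v_i$ is deactivated the supposition holds for $i+1$. The test ends with a set between $W_{D+1}=S$ and $U_{D+1}=S$, and accepts.
\end{proof}

A run has only $kt$ deactivations, so one might expect the exponent to be $O(kt)$. We show that $kt^2$ is the correct leading term. We use a theorem of P\u{a}tra\c{s}cu and Williams \cite{PW}: under SETH, for every integer $h\ge3$ and every $\varepsilon>0$, no algorithm decides in time $O(\nu^{h-\varepsilon})$ whether a graph on $\nu$ nodes has a dominating set of size at most $h$.

\begin{theorem}\label{thm:seth}
Fix $k\ge2$ and $t\ge5$, and let $h=(t-2)\big(k(t-3)-3\big)=kt^2-O(kt)$. Under SETH, \textsc{Sequential Snapshot} with budget $k$ and thresholds in $\{1,\ldots,t\}$ cannot be solved in time $O(n^{h-\varepsilon})$ for any $\varepsilon>0$.
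\end{theorem}
\begin{proof}
Let $m=k(t-3)-3\ge1$, so that $h=m(t-2)\ge3$. Given a graph $H$ on $\{1,\ldots,\nu\}$ with $\nu\ge t$, we build a network from the following parts.
\begin{itemize}
\item There are \emph{roots} $r_1,\ldots,r_k$ of threshold $t$. Each has two private leaves of threshold $1$.
\item A \emph{hub} of threshold $1$ is adjacent to $r_1$.
\item There is a path $g_0,g_1,\ldots,g_m,w$, and we call the $g_i$ \emph{gates}. The gate $g_0$ has threshold $3$ and is adjacent to $r_1$ and $r_2$. Every other gate has threshold $t$ and is adjacent to one root. The node $w$ has threshold $1$. We assign the gates to roots so that every root has degree $t-1$. This is possible because $t\ge5$ and $2k+3+m=k(t-1)$.
\item For $1\le i\le m$ and $1\le j\le\nu$, a \emph{selector} $y_{ij}$ of threshold $1$ is adjacent to the hub and to $g_i$.
\item For $1\le l\le\nu$, a node $e_l$ of threshold $1$ is adjacent to all $y_{ij}$ with $j\in N_H[l]$.
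\item There is a path $c_1,\ldots,c_\nu$, where $c_l$ is also adjacent to $e_l$, and $c_\nu$ is adjacent to $g_0$. The node $c_1$ has threshold $1$, and the others have threshold $2$.
\end{itemize}
The snapshot $S$ consists of all nodes except the roots and the gates. The network has $O(\nu)$ nodes and is built in time $O(\nu^2)$. So it suffices to show that $H$ has a dominating set of size at most $h$ if and only if at most $k$ seeds produce $S$.

$(\Rightarrow)$ Choose exactly $t-2$ selectors at each of $g_1,\ldots,g_m$, so that their second indices include a dominating set. Seed the roots. Activate, in this order, the leaves, the hub, the chosen selectors, all $e_l$, then $c_1,\ldots,c_\nu$, and then $g_0,\ldots,g_m,w$. Deactivate the roots, and then $g_0,\ldots,g_m$ in order. At its turn $g_0$ has two active neighbors, and every other gate has $t-1$. Finally, activate the remaining selectors.

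$(\Leftarrow)$ Take a run that produces $S$ from at most $k$ seeds. A root can never activate, so for each root either the root or both of its leaves are seeds. Hence the seeds are exactly the roots, and each root has one spell.

Before the first selector activates, no gate and none of the nodes $w$, $e_l$, $c_l$ is active. Indeed, the first of them to activate would have only roots as active neighbors, and there are too few of those. So the hub is active when the first selector activates. From then on these two nodes keep each other active. It follows that \emph{no selector ever deactivates}.

Next we show that each of $g_1,\ldots,g_m$ has a spell with an arc to a spell of a gate or of $w$. All spells of gates are transient and not initial. When the final spell of $w$ starts, $g_m$ is active, which gives such a spell of $g_m$. Now let $J$ be a spell of $g_i$ with $i\ge1$ and $\dout(J)\ge1$. By Lemma \ref{lem:spell}, $\din(J)\ge2$. At most one of these arcs comes from a root. None comes from a selector, since selectors have only final spells. None comes from $w$, by parts (i) and (ii) of the lemma. So one of them comes from a spell of an adjacent gate, and we repeat the argument with that spell. The digraph is acyclic, so this backward walk ends, and it can end only at $g_0$. It has then visited every gate.

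When such a spell of $g_i$ ends, $g_i$ has an active neighbor that is not a selector. So at most $t-2$ of its selectors are active at that time, and hence at all earlier times. Let $s^*$ be the first time at which a gate activates. At time $s^*$ each of $g_1,\ldots,g_m$ has at most $t-2$ active selectors, which makes at most $h$ in total. Just before $s^*$ all gates and $w$ are inactive, so each of $g_1,\ldots,g_m$ has at most $t-1$ active neighbors. The gate that activates at time $s^*$ is therefore $g_0$, and $c_\nu$ is active at that time.

Write $c_{\nu+1}=g_0$. If $c_l$ first activates before $c_{l+1}$ has ever been active, then at that moment $e_l$ is active, and so is $c_{l-1}$ if $l>1$. By downward induction this applies to every $l\le\nu$. So each $e_l$ first activates before $c_l$ does, and before $s^*$, which requires an active selector adjacent to $e_l$. The second indices of the selectors that are active at time $s^*$ thus form a dominating set of size at most $h$.
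\end{proof}

\section{Simultaneous Dynamics on Cliques}\label{clique}

We turn to the second question of \cite{ABS}. On a clique, seeding the nodes of highest threshold may overshoot the snapshot. However, two counters are enough to describe a run.

\begin{theorem}\label{thm:clique}
\textsc{Monotone Simultaneous Snapshot} and \textsc{Simultaneous Snapshot} can be solved in polynomial time on cliques.
\end{theorem}
\begin{proof}
We may cap the thresholds at $n$. If $|S|\le k$ the answer is yes, so it remains to decide whether $S=X_T$ is possible with $T\ge1$. Let $B(c)=\{v:t_v\le c\}$.

In a monotone run, put $c_s=|X_s|$ and $r_s=|S_0\setminus B(c_s)|$. Then $X_{s+1}=S_0\cup B(c_s)$, and so $c_{s+1}=|B(c_s)|+r_s$. Form a digraph on the pairs $(c,r)\in\{0,\ldots,n\}^2$, with an arc from $(c,r)$ to $(c',r')$ when
\[c'=|B(c)|+r\ge c\qquad\text{and}\qquad0\le r-r'\le|B(c')\setminus B(c)|.\]
Call $(c,r)$ \emph{starting} if $c\le k$ and $0\le c-r\le|B(c)|$. Call it \emph{accepting} if $B(c)\subseteq S$ and $|S\setminus B(c)|=r$.

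A run with $X_T=S$ gives a walk $(c_0,r_0),\ldots,(c_{T-1},r_{T-1})$ from a starting pair to an accepting pair. Conversely, take any such walk. Let $S_0$ consist of $c_0-r_0$ nodes of $B(c_0)$, of $r_s-r_{s+1}$ nodes of $B(c_{s+1})\setminus B(c_s)$ for each $s<T-1$, and of all nodes of $S\setminus B(c_{T-1})$. Then $|S_0|=c_0\le k$ and $|S_0\setminus B(c_s)|=r_s$. By induction $|X_s|=c_s$ for $s<T$, and so $X_T=S_0\cup B(c_{T-1})=S$. One reachability computation therefore solves the monotone problem.

In a non-monotone run with $|S_0|=c$, we have $X_1=B(c-1)\cup\{v\notin S_0:t_v=c\}$. Up to permutations of nodes of equal threshold, the run from time $1$ on is thus determined by $c$ and by the number of seeds of threshold $c$. For each of the $O(n^2)$ possibilities with $c\le k$, we simulate one seed set until its run repeats. This takes $O(n^2)$ rounds by Corollary \ref{cor:sim}. We accept if some active set has the same number of nodes of each threshold as $S$.
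\end{proof}

\section{Conclusions and Open Problems}\label{conclusions}

We showed that in an undirected threshold network the seeds pay for every deactivation. This gives the exact distance by which a snapshot can be separated from its seeds. Under SETH, it also gives the leading term of the exponent needed to explain a sequential snapshot with two or more seeds.

Several questions remain. The extremal networks $G_{k,t}$ contain large complete bipartite graphs when $k\ge2$ and $t$ is large, and it would be interesting to know the maximum distance in planar networks. Theorem \ref{thm:dist} concerns the seed set that actually produced the snapshot. When $k$ is much larger than $t$, is there always \emph{some} explanation with at most $k$ seeds whose distance from the snapshot is bounded in terms of $t$ alone? Finally, Theorems \ref{thm:alg} and \ref{thm:seth} leave a gap of order $kt$ in the exponent.

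\end{document}
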